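# Almost Linear Option Libraries for All Goals in Planar Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many option models an agent must store in order to plan quickly for every goal in a stochastic environment. A task consists of reaching one state of a finite discounted Markov decision process with $n$ states, so $n^2$ stored predictions always suffice. We prove that if the transition graph is planar, or excludes any fixed minor, then for every $\delta>0$ a library of $O(n^{1+\delta})$ predictions brings value iteration within a constant factor of the optimal values in $O(1/\delta)$ sweeps, for every goal and starting state. The factor is large, but it depends only on $\delta$ and on the excluded minor. The discount factor and the transition probabilities are arbitrary, and moves may be irreversible. The main step shows that, up to a constant factor in value, $O(b^{1+\delta}\log n)$ options per state serve all the goals beyond a set of $b$ exits. In contrast, gridworlds with two floors can require nearly $n^2$ predictions.

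## 1 Introduction

The model of an option depends on the dynamics of the environment and not on the goal, so it can be built once and used in many tasks. Precup, Sutton and Singh [16] proved that such models can replace one-step models in dynamic programming. They also observed that a few options speed up planning across all goal positions in a gridworld. Their theory establishes correctness, but leaves open how many options a speedup requires. This number matters, because every stored option adds to the cost of a sweep [18].

Later work has bounded the convergence of planning with a given set of options [14], and has shown that the best set is hard to find [7]. The usual general construction divides the states into regions and supplies options for leaving each region. The best way to leave depends on the values of all the exits at once. Covering all these combinations can take a number of options that is exponential in the number of exits [6, 15]. Smaller sets have been proposed as heuristics [9], or assumed to exist [19].

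Deterministic problems do not have this difficulty, since a path leaves through a single exit. In planar graphs, near-linear shortcut structures [2] and approximate distance oracles [17] are known, as are polynomial bounds on the number of distance patterns at a boundary [10, 12]. These results rely on cutting and rejoining shortest paths. A stochastic policy may instead spread over many exits, without being able to aim at any of them.

In this paper we obtain almost linear libraries for all planar stochastic environments, at the price of a constant factor in value. The idea is that if two goals cannot share an option, their successful trajectories rarely meet. Curves that rarely meet in the plane can be separated, so the exit that a trajectory uses reveals almost everything about its goal. There cannot then be many more such goals than exits. The proof combines Doob's conditioning [4], Lee's separator theorem [11] and an entropy argument. We know of no earlier subquadratic bound for this problem, even with a constant-factor loss.

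## 2 Goal-Reaching (MDP) Framework

The environment is a finite Markov decision process (MDP) with $n\ge2$ states, transition probabilities $P(y\mid x,a)$ and discount factor $\gamma\in(0,1)$. Its *transition graph* is the undirected graph that joins two distinct states whenever some action can lead from one to the other.

Except in Section 6, we assume that this graph has no $K_h$ minor, for a fixed $h$. Planar graphs satisfy this with $h=5$. Every gridworld with arbitrary walls and with moves between horizontally or vertically adjacent cells is planar. Constants denoted by $c$ or $C$, and those hidden in asymptotic notation in the proofs, depend only on $h$ unless stated otherwise.

A task is given by a goal state $g$. If $\tau_g$ is the time of the first visit to $g$, the optimal value function is
$$V_g(x)=\max_\pi E\{\gamma^{\tau_g}\mid s_0=x,\pi\}.$$
Thus $V_g(g)=1$. We fix a deterministic optimal policy $\pi_g$ for each goal. For all $x$ and $a$,
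$$\gamma\sum_yP(y\mid x,a)V_g(y)\le V_g(x),\tag{1}$$
with equality if $x\ne g$ and $a=\pi_g(x)$.

## 3 Options and Libraries

An option is a closed-loop way of behaving, together with a rule for terminating. Its *prediction* at a state $x$ is the vector
$$p(y)=E\{\gamma^T\mathbf 1[s_T=y]\mid s_0=x\},$$
where $T$ is the termination time. Runs that never terminate contribute zero. By (1), predictions are *non-overpromising* [16]:
$$\mathbf p\cdot V_g\le V_g(x)\qquad\text{for every goal }g.\tag{2}$$

A *library* assigns a set of options to each state, independently of the goal. Its *size* is the total number of state–option pairs, that is, of stored predictions. Primitive actions are always available and are not counted.

Value iteration for a goal $g$ starts from the indicator function $W_0$ of $g$. It keeps $W_t(g)=1$, and at every other state it performs
$$W_{t+1}(x)=\max_{\mathbf p}\ \mathbf p\cdot W_t,\tag{3}$$
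where $\mathbf p$ ranges over the predictions available at $x$. The iterates increase with $t$, and by (2) they never exceed $V_g$. The agent can obtain at least $W_t(x)$ by executing at most $t$ options.

Almost all our options will be of one kind. Fix a starting state $s$ and a set $B$ of *exits*, with $s\notin B$. A goal $g$ lies *beyond* $B$ if $V_g(s)>0$ and every possible trajectory from $s$ to $g$ visits $B$. This includes the case $g\in B$. The *exit option* of $g$ follows $\pi_g$ from $s$ and terminates on reaching $B$. We denote its prediction by $\mathbf p_g$. By the equality case of (1), $\mathbf p_g\cdot V_g=V_g(s)$.

## 4 Models of Exit Options

Throughout this section $s$ and $B$ are fixed, $b=|B|$, and all goals lie beyond $B$. We normalize the values by writing
$$u_g=V_g/V_g(s).$$

Consider the trajectories of $\pi_g$ that start at $s$ and end at their first visit to $g$. Give each one a weight equal to its probability times $\gamma^{\text{length}}/V_g(s)$. These weights sum to one, and we call a sample from them a *successful trajectory* for $g$. It is a Markov chain, stopped at $g$, with transition probabilities
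$$q_g(x,y)=\gamma P(y\mid x,\pi_g(x))\,\frac{u_g(y)}{u_g(x)}.\tag{4}$$
This is Doob's transform [4]. The chain visits only states at which $u_g>0$.

The first state of the trajectory that lies in $B$ has distribution
$$\nu_g(y)=p_g(y)u_g(y).$$
The set of states visited from that moment on is the *track* of the trajectory. A track is connected in the transition graph, and it contains both its first exit and its goal.

Let $\alpha\in(0,1)$. We say that $g$ *serves* $g'$ if
$$\nu_g\{y:\ u_{g'}(y)\ge\alpha u_g(y)\}\ge\alpha.\tag{5}$$
Every goal serves itself. If $g$ serves $g'$, summing over the exits in (5) gives
$$\mathbf p_g\cdot V_{g'}\ge\alpha^2V_{g'}(s).\tag{6}$$
The exit option of $g$ can then be used for $g'$. Our first result describes what happens when neither goal serves the other.

**Theorem 1 (Rare Meetings).** *If neither of $g$ and $g'$ serves the other, then independent tracks for $g$ and $g'$ intersect with probability at most $4\alpha$.*

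*Proof.* By (1) and (4), at every state $x\ne g$ with $u_g(x)>0$,
$$\sum_{y:\,u_g(y)>0}q_g(x,y)\frac{u_{g'}(y)}{u_g(y)}\le\frac{u_{g'}(x)}{u_g(x)}.$$
Hence $u_{g'}/u_g$ is a nonnegative supermartingale along a successful trajectory for $g$.

Since $g$ does not serve $g'$, this ratio is at least $\alpha$ at the first exit with probability less than $\alpha$. If it is smaller than $\alpha$ there, the maximal inequality shows that it later reaches $1$ with probability at most $\alpha$. So the track for $g$ contains a state with $u_{g'}\ge u_g$ with probability at most $2\alpha$.

By symmetry, the track for $g'$ contains a state with $u_g\ge u_{g'}$ with probability at most $2\alpha$. A state common to both tracks satisfies one of these two inequalities. □

The structure of the graph enters through the following theorem of Lee [11]; see also [8].

> For every $h$ there is a constant $c\ge1$ with the following property. Take any $M$ connected vertex sets, not necessarily distinct, in a graph with no $K_h$ minor. If their intersection graph has $m$ edges, then at most $c\sqrt m$ of the sets can be removed so that every component of the remaining intersection graph has at most $2M/3$ members.

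We use it in a probabilistic form.

**Theorem 2 (Splitting).** *Let $T$ be a random nonempty connected set of states. Suppose that two independent copies of $T$ intersect with probability at most $p$, and put $\rho=c\sqrt p$. Then there is a set $A$ of states such that the events $T\subseteq A$ and $T\cap A=\emptyset$ each have probability at least $1/3-\rho$, and together have probability at least $1-\rho$.*

*Proof.* Take lists of $M$ connected sets whose empirical distributions converge to the distribution of $T$ as $M\to\infty$. Their intersection graphs have at most $(p+o(1))M^2$ edges. Apply Lee's theorem, which removes at most $(\rho+o(1))M$ sets.

The remaining components can be arranged into two groups of at most $2M/3$ sets each. If some component has at least $M/3$ members, use it as the first group. Otherwise, add components to the first group until it has at least $M/3$ members or none are left.

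Each group then has at least $(1/3-\rho-o(1))M$ members. Let $A$ be the union of the sets in the first group. All the sets in the second group avoid $A$. There are finitely many possibilities for $A$, so one of them occurs for infinitely many $M$, and it satisfies the claim. □

For $\delta\in(0,1]$ we now fix
$$\alpha=\frac{\delta^4}{20480\,c^2},\qquad\text{so that}\qquad\rho:=c\sqrt{5\alpha}=\frac{\delta^2}{64}.\tag{7}$$

We would like to apply Theorem 2 recursively. Discarding the tracks that are cut would lose a fraction of them at each level, and eventually almost all of them. Instead, we keep every track and measure how much information is lost.

**Theorem 3 (Exits Identify Goals).** *A set of goals in which no goal serves another has at most $\alpha^{-2}b^{1+\delta}$ members.*

*Proof.* Let $\mathcal G$ be a nonempty set of this kind. Draw $G$ uniformly from $\mathcal G$, and then draw a successful trajectory for $G$, with first exit $X$ and track $T$. Entropies and logarithms in this proof are in base 2. We show by induction on $|\mathcal G|$ that
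$$H(G\mid X)\le\frac\delta2\log|\mathcal G|+\log\frac1\alpha.\tag{8}$$

This is immediate if $|\mathcal G|\le1/\alpha$. Otherwise, two independent copies of $G$ coincide with probability less than $\alpha$. By Theorem 1, two independent copies of $T$ intersect with probability at most $5\alpha$. Take the set $A$ given by Theorem 2, and let $Z=\mathbf 1[G\in A]$.

Since $G\in T$, each value of $Z$ has probability at least $1/3-\rho\ge1/4$. Hence $H(Z)\ge1/2$. Since also $X\in T$, the bit $\mathbf 1[X\in A]$ differs from $Z$ with probability at most $\rho$. Fano's inequality [3], with the bound $H_2(\rho)\le2\sqrt\rho$ on the binary entropy, gives
$$H(Z\mid X)\le2\sqrt\rho=\frac\delta4\le\frac\delta2H(Z).$$

Given $Z$, the goal $G$ is uniform on a proper subset of $\mathcal G$, and $X$ is still drawn from $\nu_G$. The induction hypothesis therefore applies to both values of $Z$:
$$\begin{aligned}
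H(G\mid X)&=H(Z\mid X)+H(G\mid X,Z)\\
&\le\frac\delta2H(Z)+\frac\delta2H(G\mid Z)+\log\frac1\alpha.
\end{aligned}$$
As $H(Z)+H(G\mid Z)=\log|\mathcal G|$, this proves (8).

Finally, $\log|\mathcal G|\le H(X)+H(G\mid X)$ and $H(X)\le\log b$. Thus
$$(1-\delta/2)\log|\mathcal G|\le\log(b/\alpha).$$
The result follows from $(1-\delta/2)^{-1}\le1+\delta\le2$. □

It remains to turn this bound into a small set of options.

**Theorem 4 (Few Exit Options).** *There is a set of at most $1+2\alpha^{-2}b^{1+\delta}\ln n$ goals that together serve every goal beyond $B$. Consequently, for every goal $g$ beyond $B$, one of their exit options has a prediction satisfying $\mathbf p\cdot V_g\ge\alpha^2V_g(s)$.*

*Proof.* Put $N=\alpha^{-2}b^{1+\delta}$, and suppose that $m$ goals are still unserved. Join two of them if either serves the other. By Theorem 3, this graph has no independent set larger than $N$. By Turán's theorem, its average degree is at least $m/N-1$.

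On average, then, an unserved goal serves at least
$$1+\frac12\Big(\frac mN-1\Big)\ge\frac m{2N}$$
unserved goals, counting itself. Select a goal that does at least this well, and repeat. After $t$ selections at most $ne^{-t/(2N)}$ goals remain. The last assertion is (6). □

The exponent of $b$ is almost the best possible. If $s$ can move to any one of $b$ absorbing exits, then $b$ options are needed to give each of them a fixed fraction of its value in this way, up to a constant factor. Note also that the selection rule never uses a drawing of the graph. The proof shows that choosing an unserved goal at random makes the same progress in expectation.

## 5 Planning with Models of Exit Options

We now apply Theorem 4 at several scales. The hierarchy we need is a standard consequence of separator theorems [5, 13], and we include its construction for completeness.

Alon, Seymour and Thomas [1] proved that in a graph with $m$ vertices, no $K_h$ minor and nonnegative vertex weights, one can remove at most $h^{3/2}\sqrt m$ vertices so that each remaining component has at most half of the total weight.

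For a set $U$ of states, let $\partial U$ be the set of its neighbors outside $U$. Fix an integer $k\ge1$, and let $r=\lceil n^{1/k}\rceil$. Then $2\le r\le2n^{1/k}$.

**Theorem 5 (Nested Regions).** *There is a tree of sets of states, called regions, with levels $k,k-1,\ldots,0$ and with the whole state set as its root, such that:*

1. *Each region $U$ is the disjoint union of a set $Z(U)$ of hubs and at most $5r$ children. Regions of level $0$ have no children.*
2. *If $U'$ is a child of $U$, then $\partial U'\subseteq Z(U)\cup\partial U$.*
3. *A region of level $j$ satisfies $|U|\le r^j$ and $|Z(U)|,|\partial U|\le b_j$, where $b_j=C_1r^{j/2+2}$.*

*Proof.* Suppose that $U$ has level $j\ge1$, with $|U|\le r^j$ and $|\partial U|\le b_j$. This holds for the root. Consider the graph induced by $U\cup\partial U$, which has $m\le(1+C_1)r^{j+2}$ vertices. Give weight $1/|U|$ to each state of $U$, and weight $1/|\partial U|$ to each state of $\partial U$. The total weight is at most $2$.

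Apply the separator theorem repeatedly, until all components have weight at most $1/r$. For each $i\ge0$, the components that are split while their weight lies in $(2^i/r,2^{i+1}/r]$ are disjoint, and there are at most $2r/2^i$ of them. By the Cauchy–Schwarz inequality, the set $D$ of all removed vertices satisfies
$$|D|\le h^{3/2}\sum_{i\ge0}\sqrt{2rm/2^i}=O\big(\sqrt{1+C_1}\;r^{j/2+3/2}\big).$$
For a large enough $C_1$ this is at most $b_{j-1}/4$.

Merge the components into groups of weight at most $1/r$, until no two groups can be merged. At most $5r$ groups remain. Their nonempty intersections with $U$ are the children of $U$, and we put $Z(U)=D\cap U$.

A child $U'$ has at most $|U|/r$ states. Each of its outside neighbors lies either in $D$ or in the part of $\partial U$ that belongs to its own group. This gives property 2, and also
$$|\partial U'|\le\frac{b_{j-1}}4+\frac{b_j}r=\Big(\frac14+\frac1{\sqrt r}\Big)b_{j-1}\le b_{j-1}.$$
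A region of level $0$ is a single state, which we take as its hub. □

Every state is a hub of exactly one region. By property 2, every state of $\partial U$ is a hub of a proper ancestor of $U$. We can now prove the main result.

**Theorem 6 (Almost Linear Libraries).** *For every $h$ there is a constant $C$ with the following property. For every discounted MDP with $n$ states whose transition graph has no $K_h$ minor, and every integer $k\ge1$, there is a library of size at most $C^kn^{1+9/k}$ such that value iteration satisfies*
$$(Ck)^{-16k}\,V_g(x)\le W_{2k+1}(x)\le V_g(x)$$
*for every goal $g$ and every state $x$.*

*Proof.* Take $\delta=1/k$ in (7), and take the regions of Theorem 5. For every region $U$ and every $x\in Z(U)\cup\partial U$, make the following options available at $x$:

- the options of Theorem 4 for the exit set $\partial U$, if $x\notin\partial U$;
- the options of Theorem 4 for the exit set $\partial U'$, for each child $U'$ with $x\notin\partial U'$;
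- for each $g\in Z(U)$ other than $x$, the *direct* option that follows $\pi_g$ until it reaches $g$.

A region of level $j$ contributes
$$O\big(\alpha^{-2}\,r\,b_j^{2+1/k}\ln n\big)=O\big(\alpha^{-2}r^{j+8}\ln n\big)$$
predictions. There are at most $(5r)^{k-j}$ such regions, so the library has size $O(k\,5^k\alpha^{-2}r^{k+8}\ln n)$. Since $r\le2n^{1/k}$, $\ln n\le kn^{1/k}$ and $\alpha^{-1}=O(k^4)$, this is at most $C^kn^{1+9/k}$.

Now fix a goal $g$. The upper bound on $W_{2k+1}$ follows from (2). For the lower bound we may ignore states with $V_g(x)=0$.

We first show that if a region $U$ of level $j$ contains $g$, then
$$W_{j+1}(x)\ge\alpha^{2j}V_g(x)\qquad\text{for all }x\in Z(U)\cup\partial U.\tag{9}$$
If $g\in Z(U)$, the direct options give $W_1(x)=V_g(x)$. This covers $j=0$. Otherwise $g$ lies in a child $U'$, and by induction $W_j\ge\alpha^{2j-2}V_g$ on $\partial U'$. This settles the case $x\in\partial U'$. For any other $x$ in (9), the goal lies beyond $\partial U'$, because $x\notin U'$. Theorem 4 supplies a prediction $\mathbf p$, supported on $\partial U'$, for which
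$$W_{j+1}(x)\ge\mathbf p\cdot W_j\ge\alpha^{2j-2}\,\mathbf p\cdot V_g\ge\alpha^{2j}V_g(x).$$

Next we show, by downward induction on $j$, that every region $U$ of level $j$ satisfies
$$W_{2k-j+1}(x)\ge\alpha^{2(2k-j)}V_g(x)\qquad\text{for all }x\in Z(U).\tag{10}$$
If $g\in U$, this follows from (9), because $j\le2k-j$ and the iterates increase. This covers the root. If $g\notin U$, then $g$ lies beyond $\partial U$. The states of $\partial U$ are hubs of higher levels, so by induction $W_{2k-j}\ge\alpha^{2(2k-j-1)}V_g$ on $\partial U$. One backup with an option from Theorem 4 gives (10).

Every state is a hub, and so $W_{2k+1}\ge\alpha^{4k}V_g$ everywhere. By (7), $\alpha^{4k}\ge(Ck)^{-16k}$. □

Taking $k=\lceil9/\delta\rceil$ gives the statement in the abstract.

The error is relative, so the bound remains informative for distant goals, whose values are exponentially small. It can also be read as a bound on delay. A value $v$ equals that of a sure arrival after $\ln v/\ln\gamma$ steps. In these units, a plan of at most $2k+1$ options loses $O(k\log(2k)/(1-\gamma))$ steps, however far away the goal is.

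So far we have counted predictions, and one prediction may have many nonzero entries. If only the values are wanted, each prediction can be replaced by a short sample. A sample mean could overpromise badly for goals that depend on rare exits, so we use a quantile.

**Theorem 7 (Sampled Models).** *Under the assumptions of Theorem 6, and with a larger constant $C$, there is a goal-independent data structure of at most $C^kn^{1+10/k}$ numbers with the following property. Given any goal $g$, it produces a function $W$ with*
$$(Ck)^{-16k}V_g\le W\le V_g$$
*using at most $C^kn^{1+10/k}$ arithmetic operations and comparisons.*

*Proof.* Consider an exit option of the library, belonging to a goal $f$ and available at a state $s$. Draw $m=\lceil12\alpha^{-1}\ln(4n)\rceil$ independent exits $y_1,\ldots,y_m$ from $\nu_f$, and store them together with the numbers $u_f(y_i)$. For $W\ge0$, let $Q(W)$ be $\alpha/4$ times the $\lceil\alpha m/2\rceil$-th largest of the numbers $W(y_i)/u_f(y_i)$.

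For any goal $g$, the mean of $V_g(y_i)/u_f(y_i)$ is at most $\mathbf p_f\cdot V_g\le V_g(s)$. By Markov's inequality, each of these numbers exceeds $4V_g(s)/\alpha$ with probability at most $\alpha/4$. A Chernoff bound gives
$$Q(V_g)\le V_g(s)\tag{11}$$
except with probability $e^{-\alpha m/12}$.

If $f$ serves $g$, then by (5) each of these numbers is at least $\alpha V_g(s)$ with probability at least $\alpha$. Hence
$$Q(V_g)\ge\alpha^2V_g(s)/4\tag{12}$$
except with probability $e^{-\alpha m/8}$.

A union bound over the $n$ goals shows that some sample satisfies (11) for all goals, and (12) for all the goals served by $f$. Fix such a sample for each exit option.

Run $2k+1$ sweeps of (3), with $Q(W_t)$ in place of $\mathbf p\cdot W_t$ for each exit option. Keep the direct options, whose predictions have at most one nonzero entry. Omit the primitive actions, and let an empty maximum be zero.

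Each $Q$ is monotone, positively homogeneous, and depends only on the values at the exits. The proof of Theorem 6 therefore applies, with (11) in place of (2) and (12) in place of (6). It gives the factor $(\alpha^2/4)^{2k}$. Each backup takes $O(m)$ space and, with linear-time selection, $O(m)$ operations. □

## 6 Illustrations

We give two examples. The first shows why the options of Theorem 4 are optimized for goals and not for exits.

A natural generalization of the hallway options of [16] is to use one option per exit, optimal for reaching that exit. Suppose that $s$ has $b\ge3$ exits, each leading directly to the same absorbing goal. For each exit there is an action that reaches it with probability $2/b$ and otherwise falls into a trap. One further action leads safely to a uniformly random exit. This environment is planar. Every option that is optimal for a single exit takes a risky action, and obtains only a fraction $2/b$ of the optimal value.

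The second example is a *two-floor gridworld*. Its states are the cells of a three-dimensional grid of height two, and all moves are between adjacent cells. These graphs have separators of size $O(\sqrt n)$, just as planar graphs do. Nevertheless, Theorem 6 fails for them.

**Theorem 8 (Two Floors).** *Fix $d\ge2$. For every prime $q\ge9d$ and every number of sweeps $K\ge1$, there is a two-floor gridworld with $n=\Theta(q^{d+4})$ states, and with $1/(1-\gamma)$ polynomial in $n$ and $K$, that has the following property. For every library of size less than $q^{2d-1}$, there are a goal $g$ and a state $s$ with*
$$V_g(s)\ge\tfrac12\qquad\text{and}\qquad W_K(s)\le4\sqrt{d/q}.$$
*In particular, any constant-factor guarantee requires $\Omega(n^{2-9/(d+4)})$ predictions on this family.*

*Proof.* The environment contains $q^2$ parallel one-way lanes, indexed by the pairs $(l,a)\in\mathbb F_q^2$. The lanes pass by $q^d$ *rooms*, then pass by $q^d$ absorbing goals, and end in absorbing states. The goals are indexed by the polynomials $g$ over $\mathbb F_q$ of degree less than $d$. From lane $(l,a)$, the agent can turn off toward $g$ exactly when $g(l)=a$.

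Each room consists of $q$ stages arranged in a cycle. At stage $l$, the agent selects $a\in\mathbb F_q$ by walking along a corridor, and then undergoes a *trial*. With probability $\eta=1/(Kq^2)$ it leaves the room for lane $(l,a)$. Otherwise it proceeds to stage $l+1$.

A room or a goal, together with its stretch of the lanes, is a directed graph with $O(q^2)$ vertices of degree at most three. It can be drawn with one-way corridors in a square grid block of side $\Theta(q^2)$, lifting one corridor to the second floor at each crossing. Unused cells are absorbing. Placing the blocks in a row gives $n=\Theta(q^{d+4})$.

Set $\gamma=1-\eta/(4n)$. From any state of a room, always selecting $a=g(l)$ reaches $g$ in expected time at most $2n/\eta$. Since $\gamma^t\ge1-(1-\gamma)t$, we have $V_g\ge1/2$ in every room.

Consider any option started in a room. Let $x(l,a)$ be the probability that it leaves for lane $(l,a)$ before terminating, and let $|x|$ be the sum of these probabilities. Put $y=|x|+q\eta$. The expected number of trials is $|x|/\eta$, and the stages are visited cyclically. Hence
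$$\sum_ax(l,a)\le\eta+\frac{|x|}q=\frac yq\qquad\text{for every }l.\tag{13}$$

Let $\beta=3\sqrt{d/q}\le1$. Call the option *good* for $g$ if
$$\sum_lx(l,g(l))>\beta|x|+q\eta.$$
The left side then exceeds $\beta y$. A primitive action is never good, since it has $|x|\le\eta$.

Two distinct polynomials agree at fewer than $d$ points. If an option were good for $M=\lceil2/\beta\rceil\le3/\beta$ goals, inclusion–exclusion and (13) would give
$$y\ge|x|\ge M\beta y-\frac{M^2}2\cdot\frac{dy}q\ge2y-\frac y2,$$
which is impossible. So each option is good for fewer than $M\le q$ goals.

Some room has fewer than $q^{d-1}$ predictions of the library. There is therefore a goal $g$ for which no option in this room is good. Let $w_t$ be the maximum of $W_t$ over the room, so that $w_0=0$. Once the agent leaves for a lane with $a\ne g(l)$, its value is zero. Each backup in the room is thus at most
$$\beta|x|+q\eta+(1-|x|)w_t.$$
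By induction, $w_t\le\beta+tq\eta$. Hence $w_K\le\beta+1/q\le4\sqrt{d/q}$. □

On two floors, trajectories toward different goals can cross without meeting. Theorem 1 remains true there, but Theorem 2 does not.

## 7 Discussion

In every planar environment, an almost linear number of option models lets the agent plan for any goal in a constant number of sweeps, up to a constant factor in value. The agent need not be able to aim at a particular state or to undo a move. Theorem 8 shows that small boundaries between regions are not enough to explain this. What the proof uses is that trajectories which cross must share a state, at which the agent can change its policy.

The result has limits. The factor in Theorem 6 is far from one, and we have not proved that an almost linear library can give values within a factor $1-\epsilon$ of optimal. Our argument does not reach that case, since two goals whose options differ only slightly in value may have tracks that often meet. The tasks have a single goal and no rewards along the way. The construction also solves all the goal tasks in advance, so it bounds what must be stored and reused, and not the cost of finding it. Removing the constant loss, and learning such libraries from experience, remain open.
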